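# Nonparametric Estimation of Integral Functionals of a Bounded Linear Multiplier for Processes Driven by a Bifractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that we observe
$$dX_t=\theta(t)X_t\,dt+\epsilon\,dW_t^{H,K},\quad X_0=x_0>0,\quad 0\le t\le 1,$$
where $W^{H,K}$ is a bifractional Brownian motion with $HK\in(\frac12,1)$, and that all we know about $\theta$ is a bound $|\theta|\le L$. Then $\theta$ has no uniformly consistent estimator. We determine how well the integrals $\int_0^1f(t,\theta(t))\,dt$ can still be estimated. Let $M$ be the largest integer strictly less than $1/(2-2HK)$. As $\epsilon\to0$, the minimax risk converges to the integrated error of best uniform approximation of $f(t,\cdot)$ by polynomials of degree $M$. Thus the first $M$ moments of the multiplier are estimable, at the rate $\epsilon$, and the higher moments are not estimable at all. We also find the minimax rate for every smooth integrand $f(\theta)$ when the multiplier is Hölder continuous.

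**Keywords:** Linear multiplier, bifractional Brownian motion, integral functional, minimax risk, Wick power, best polynomial approximation.

**Mathematics Subject Classification:** Primary 60G22, Secondary 62G05, 62C20.

## 1 Introduction

Kernel estimation of the trend of a dynamical system perturbed by a small Brownian noise is treated in Kutoyants (1994). Estimators of a linear multiplier were studied by Mishra and Prakasa Rao (2011) for fractional Brownian motion (fBm), and by Prakasa Rao (2024b, 2026) for general Gaussian and Hermite noises. For the bifractional Brownian motion (bifBm) of Houdré and Villa (2003), Keddi et al. (2020) estimated the trend, and Prakasa Rao (2024a) estimated the function $\theta$ in
$$dX_t=\theta(t)X_t\,dt+\epsilon\,dW_t^{H,K},\quad X_0=x_0.$$

The standing hypothesis on $\theta$ in the last paper is boundedness. The bias bound in its consistency theorem also uses Lipschitz continuity, and some such condition is necessary, because a kernel averages out fast oscillations. We ask what can be learned from boundedness alone. For instance, can one estimate $\int\theta^2$ or $\int|\theta|$, which depend on those oscillations?

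The answer is a step function of $HK$. The integral $\int\theta^m$ has a uniformly consistent estimator if and only if $HK>1-\frac1{2m}$. For a general continuous integrand, the best one can do asymptotically is to replace it by the nearest polynomial of an estimable degree. This gives the exact limit of the minimax risk for every $HK\in(\frac12,1)$, including the critical values $\frac34,\frac56,\frac78,\dots$ (Theorem 4.2).

For white noise and for independent samples, the Hölder smoothness needed to estimate smooth integral functionals at the parametric rate is $\frac14$. It is dictated by the quadratic term (Ibragimov et al. (1986), Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996)). We show in Theorem 6.1 that in the present model the threshold is
$$\max_{r\ge2}\frac{2r(1-HK)-1}{2r(r-1)}.$$
For $HK>\frac23$ it is dictated by a term of order higher than two. To our knowledge, these results are new even for fBm.

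The closest earlier work concerns norms of a signal in white noise: Lepski et al. (1999), Cai and Low (2011) and Han et al. (2020). We take from it the use of Hermite polynomials, and the duality between polynomial approximation and priors with matching moments. There the degree of approximation grows with the sample size. Here it is fixed by the noise, and the lower bound holds at every noise level. The condition $HK>1-\frac1{2m}$ is the one under which the $m$-th Wick power of a fractional noise exists (Dobrushin and Major (1979), Taqqu (1979)). The selection of tuples of resolution levels in Section 6 develops an idea of Kerkyacharian and Picard (1996) and Tchetgen et al. (2008).

## 2 Bifractional Brownian motion

Let $W=W^{H,K}$ be the continuous centered Gaussian process with covariance
$$R_{H,K}(s,t)=2^{-K}\big[(s^{2H}+t^{2H})^K-|t-s|^{2HK}\big],$$
where $0<H<1$ and $0<K\le1$. Throughout,
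$$h=HK\in(\tfrac12,1),\qquad \gamma=1-h,\qquad M=\max\{m\in\mathbb N:2m\gamma<1\}.$$
Let $B$ be an fBm of index $h$, whose covariance is $R_{h,1}$. We write $W(g)=\int_0^1g\,dW$, $\|\cdot\|_p$ for the norm of $L^p(P)$, and $d_{TV}$ for the total variation distance between laws.

**Lemma 2.1.** *There is $c_0>0$ such that, for every step function $g$,*
$$c_0\operatorname{Var}B(g)\le \operatorname{Var}W(g)\le 2\operatorname{Var}B(g).$$

**Proof:** We may assume that $K<1$. We have $2^KR_{H,K}=2R_{h,1}-S_K$, where
$$S_K(s,t)=s^{2h}+t^{2h}-(s^{2h/K}+t^{2h/K})^K$$
is a covariance (Lei and Nualart (2009)). This gives the upper bound.

Lifshits and Volkova (2015, Section 4.3) showed that, for $0<K<1$,
$$S_K(s,t)=(st)^h\int_{\mathbb R}(t/s)^{iu}p_K(u)\,du,\qquad p_K(u)=\frac{K^2|\Gamma(-Kz)|^2}{4\pi h\,\Gamma(1-K)},\qquad z=\frac12+\frac{iu}{2h}.$$
Since $z+\bar z=1$, Euler's product for the gamma function gives
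$$p_K(u)=\frac1{4\pi h|z|^2}\prod_{n\ge1}\Big(1+\frac{K^2|z|^2}{n(n-K)}\Big)^{-1}.$$
Every factor decreases in $K$. As $h<K$ and $|z|\ge\frac12$, comparing the first factors shows that $p_K\le q\,p_h$ for a constant $q<1$. The kernel $2R_{h,1}-S_h=2^hR_{1,h}$ is a covariance, because bifBm exists also for $H=1$ (Houdré and Villa (2003)). Hence
$$2^KR_{H,K}-2(1-q)R_{h,1}=q(2R_{h,1}-S_h)+(qS_h-S_K)$$
is a covariance. This gives the lower bound. ∎

In particular, $g\mapsto W(g)$ extends continuously to $L^2[0,1]$.

For a continuous function $v$ on $\mathbb R$ vanishing outside $(0,1)$, put
$$[v]^2=\iint_{\mathbb R^2}\frac{|v(s)-v(t)|^2}{|s-t|^{2h}}\,ds\,dt=c_h\int_{\mathbb R}|\hat v(\lambda)|^2|\lambda|^{2h-1}d\lambda. \tag{2.1}$$
This is a Hilbert norm where it is finite, and we denote its inner product by $\langle\cdot,\cdot\rangle$. For such functions $v_0,\dots,v_{n-1}$,
$$\Big[\sum_{k<n}v_k(n\,\cdot-k)\Big]^2\le 2n^{-2\gamma}\sum_{k<n}[v_k]^2. \tag{2.2}$$
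Indeed, at most two summands contribute at a given pair $(s,t)$, and the factor $n^{-2\gamma}$ comes from scaling.

If $v$ is random and $\|v(s)-v(t)\|_2\le b|s-t|^h$ on $[0,1]$, then
$$E\big([v]^2\big)\le 2b^2\int_{\mathbb R}\min(1,|u|^{-2h})\,du=Cb^2. \tag{2.3}$$

**Lemma 2.2.** *(a) There is $C_0$ such that $(\int gv)^2\le C_0[v]^2\operatorname{Var}W(g)$ for all step functions $g$ and all $v$ as above.*

*(b) If $v$ depends on the path $W$ through a continuous affine map of $C[0,1]$, then*
$$d_{TV}\Big(W+\int_0^\cdot v,\ W\Big)\le C\big(E([v]^2)\big)^{1/2}.$$

**Proof of (a):** The variance of $B(g)$ is a constant multiple of $\int|\hat g|^2|\lambda|^{1-2h}d\lambda$. Apply Parseval's identity, the Cauchy–Schwarz inequality and Lemma 2.1.

**Proof of (b):** Orthonormalize the values of $W$ at the rational points of $(0,1]$. This yields step functions $g_i$ such that the variables $G_i=W(g_i)$ are independent standard normal and determine the path. The same functionals of the shifted path are
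$$G_i+\int g_iv=G_i+m_i+\sum_kS_{ik}G_k$$
for some nonrandom $m$ and $S$. By (a), $\sum_i(\int g_iv)^2\le C_0[v]^2$. Therefore $|m|^2+\|S\|_{HS}^2\le C_0E([v]^2)$, and we may assume that this bound is at most $\frac14$.

The Kullback–Leibler divergence of $N(m,(I+S)(I+S)^*)$ from $N(0,I)$ is
$$\tfrac12|m|^2+\tfrac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big),$$
where $\lambda_i\ge-\frac34$ are the eigenvalues of $S+S^*+SS^*$. This is at most $C(|m|^2+\|S\|_{HS}^2)$. Pinsker's inequality completes the proof. ∎

## 3 Preliminaries

By self-similarity there is no loss in taking the observation interval to be $[0,1]$. We observe
$$dX_t=\theta(t)X_t\,dt+\epsilon\,dW_t,\quad X_0=x_0>0,\quad 0\le t\le1, \tag{3.1}$$
with $H$, $K$ and $\epsilon\in(0,1]$ known. We assume only the following condition, with a known $L>0$.

$(A_1)$ The multiplier belongs to the class $\Theta_0(L)$ of measurable functions with $|\theta|\le L$.

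Constants $C$ may change from line to line. They never depend on $\epsilon$, on $\theta$ within the class considered, or on resolution levels.

Put $x_t=x_0\exp(\int_0^t\theta)$. Then $X=x+\epsilon Z$, where
$$Z_t=W_t+\int_0^t\theta(u)\frac{x_t}{x_u}W_u\,du.$$
For a continuous process $w$, define
$$\mathcal N_p(w)=\sup_t\|w_t\|_p+\sup_{s\ne t}\frac{\|w_t-w_s\|_p}{|t-s|^h}.$$
We have $\mathcal N_p(ww')\le\mathcal N_{2p}(w)\mathcal N_{2p}(w')$, and $\mathcal N_p(Z)+\mathcal N_p(X)\le C$ for each $p$. For $\Phi\in C_c^\infty(\mathbb R)$, the identity $\Phi(X)-\Phi(x)=\epsilon Z\int_0^1\Phi'(x+\lambda\epsilon Z)\,d\lambda$ then gives
$$\mathcal N_p(\Phi(X))\le C,\qquad \mathcal N_p(\Phi(X)-\Phi(x))\le C\epsilon. \tag{3.2}$$
Fix $\ell\in C_c^\infty(\mathbb R)$ equal to the logarithm on $[\frac12x_0e^{-L},2x_0e^L]$. The process $U_t=\ell'(X_t)$ is a bounded substitute for $1/X_t$.

Let $P_j$ denote averaging over the dyadic intervals of length $2^{-j}$, and put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$. For a continuous path $Y$, we read $P_j\dot Y(t)$ as $2^j$ times the increment of $Y$ over the dyadic interval containing $t$. Set
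$$\xi_j=Q_j\dot W,\qquad y_j=Q_j\dot X=Q_j(\theta X)+\epsilon\xi_j.$$
For $\mathbf j=(j_1,\dots,j_r)\in\mathbb N_0^r$, let $\xi_{\mathbf j}(t)$ be the Wick product of $\xi_{j_1}(t),\dots,\xi_{j_r}(t)$. It is the coefficient of $\lambda_1\cdots\lambda_r$ in
$$\exp\Big(\sum_i\lambda_i\xi_{j_i}(t)-\tfrac12\operatorname{Var}\sum_i\lambda_i\xi_{j_i}(t)\Big).$$
We use the standard facts on Wick products and Wiener chaos found in Janson (1997). Put
$$|\mathbf j|=j_1+\dots+j_r,\qquad \sigma(\mathbf j)=2^{\gamma|\mathbf j|-\frac12\max\mathbf j}.$$

**Lemma 3.1.** *Let $p\ge2$, $r\ge1$ and $\mathbf j\in\mathbb N_0^r$. Let $g\in L^2[0,1]$ be nonrandom, and let $w$ be a continuous process, which may depend on $W$ in any way. Then*

*(a)* $\ \big\|\int_0^1g\,w\,\xi_{\mathbf j}\,dt\big\|_p\le C\sigma(\mathbf j)\|g\|_{L^2}\,\mathcal N_{2p}(w)$;

*(b) for each fixed $q$, uniformly in $k_1,\dots,k_q$,*
$$\Big\|\int_0^1g\,w\,\xi_{\mathbf j}\prod_{i=1}^qQ_{k_i}(\theta Z)\,dt\Big\|_p\le C\sigma(\mathbf j)\|g\|_{L^2}\,\mathcal N_{4p}(w).$$

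**Proof of (a):** First let $w=1$. Write $\xi_j(t)=W(\psi_{j,t})$, where $\psi_{j,t}$ is the kernel of $Q_j$. Our variable is the multiple Wiener integral of the tensor $\int g(t)\,\psi_{j_1,t}\otimes\dots\otimes\psi_{j_r,t}\,dt$. The upper bound in Lemma 2.1 passes to tensor powers, so the variance is at most
$$2^rr!\iint g(s)g(t)\prod_ic_{j_i}(s,t)\,ds\,dt,\qquad c_j(s,t)=E\big(Q_j\dot B(s)\,Q_j\dot B(t)\big).$$
For $j\ge1$, $Q_j\dot B(t)$ is $\pm2^{j-1}$ times a second difference of $B$ with step $2^{-j}$. Thus $c_j$ is a scaled fourth difference of $|\cdot|^{2h}$, and
$$|c_j(s,t)|\le C2^{2\gamma j}(1+2^j|s-t|)^{2h-4}.$$
This holds trivially for $j=0$ as well. Keep the decaying factor for the largest index only. The convolution inequality then bounds the variance by $C\sigma(\mathbf j)^2\|g\|_{L^2}^2$. All $L^p$ norms are equivalent on a fixed chaos, so (a) holds for $w=1$.

In general, let $w^{(k)}$ be obtained by freezing $w$ at the left endpoint of each dyadic interval $J$ of length $2^{-k}$, and put $w^{(-1)}=0$. On $J$, the difference $w^{(k)}-w^{(k-1)}$ is a single random variable whose $L^{2p}$ norm is at most $2^{-kh}\mathcal N_{2p}(w)$. By Hölder's inequality and the first step, this difference contributes at most
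$$C\sigma(\mathbf j)\mathcal N_{2p}(w)2^{-kh}\sum_J\|g1_J\|_{L^2}\le C\sigma(\mathbf j)\mathcal N_{2p}(w)2^{-k(h-1/2)}\|g\|_{L^2}.$$
These bounds are summable, and $w^{(k)}\to w$ uniformly.

**Proof of (b):** Extend $Z$ to $\mathbb R$ as a constant on either side of $[0,1]$. Then
$$Q_k(\theta Z)(t)=\int_{-2}^2\chi_k(t,u)Z_{t+2^{-k}u}\,du,$$
where $\chi_k$ is nonrandom and $|\chi_k|\le L$. For fixed $u_1,\dots,u_q$, apply (a) to the function $g(t)\prod_i\chi_{k_i}(t,u_i)$ and the process $w_t\prod_iZ_{t+2^{-k_i}u_i}$. Then integrate over the $u_i$ by Minkowski's inequality. ∎

The next lemma is the basis of our lower bounds. Fix $r\ge2$, $\theta_0\in[-L,L]$ and positive numbers $\Delta,\Lambda$. Fix also a finite-dimensional space $\mathcal V\subset C_c^\infty(0,1)$, with the norm (2.1), and a bounded set $\mathcal B\subset\mathcal V$. Tensor powers of $\mathcal V$ carry the Hilbert tensor norm.

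Consider two priors on $\Theta_0(L)$, with expectations $E^0$ and $E^1$, under each of which
$$\theta(t)=\theta_0+A\sum_{k<n}\eta_k(nt-k). \tag{3.3}$$
Here $A>0$, and the $\eta_k$ are independent random elements of $\mathcal B$. Let $\mathbf P^0$ and $\mathbf P^1$ be the resulting mixture laws of $X$, and put $a=An^{-\gamma}/\epsilon$.

**Lemma 3.2.** *Suppose that $\sqrt n\,a^r\le\Lambda$ and that, for every $k$,*
$$E^0\eta_k^{\otimes q}=E^1\eta_k^{\otimes q}\quad(q<r),\qquad \|E^0\eta_k^{\otimes r}-E^1\eta_k^{\otimes r}\|\le\Delta.$$
*Then, for each fixed $D\ge1$, as $n\to\infty$,*
$$d_{TV}(\mathbf P^0,\mathbf P^1)\le C_1(D^{-1}+D^r\Lambda\Delta)+o(1).$$
*The term $o(1)$ is uniform in $\epsilon$, $A$ and the priors. The constant $C_1$ depends only on $r,H,K,L,x_0$, and not on $\mathcal V$ or $\mathcal B$.*

**Proof:** Note that $a\to0$ uniformly.

*Step 1: freezing the state.* For fixed $(\eta_k)$, let $\tilde X_0=x_0$ and
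$$d\tilde X_t=\theta_0\tilde X_t\,dt+A\eta_k(nt-k)\tilde X_{k/n}\,dt+\epsilon\,dW_t,\qquad \tfrac kn\le t\le\tfrac{k+1}n. \tag{3.4}$$
Gronwall's lemma gives $\sup|\tilde X|\le e^{3L}(x_0+\sup|W|)$, and hence $\mathcal N_2(\tilde X)\le C$. The process $\tilde X$ solves (3.1) with $W$ replaced by $W+\int_0^\cdot v$, where
$$v(t)=\frac A\epsilon\sum_kv_k(nt-k),\qquad v_k(u)=\eta_k(u)\big(\tilde X_{k/n}-\tilde X_{(k+u)/n}\big).$$
The function $v$ is continuous and affine in $W$. By (2.3), $E([v_k]^2)\le C_{\mathcal B}n^{-2h}$. By (2.2), $E([v]^2)\le C_{\mathcal B}a^2n^{1-2h}\to0$. Lemma 2.2(b) shows that $d_{TV}(X,\tilde X)\to0$, uniformly in $(\eta_k)$.

Let $X^D$ solve (3.4) with the frozen value replaced by its projection $z_k$ on $[-D,D]$. Then $X^D=\tilde X$ unless $\sup|\tilde X|>D$. This event has probability at most $C/D$, with $C$ independent of $\mathcal B$. It remains to compare the two mixture laws of $X^D$.

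*Step 2: splitting the noise.* Let $\zeta_k$ be independent standard Gaussian vectors in $\mathcal V$. Put $c_1=(2C_0)^{-1/2}$ and
$$G_t=c_1n^\gamma\int_0^t\sum_k\zeta_k(nu-k)\,du.$$
For a step function $g$, $\operatorname{Var}\int g\,dG$ is the squared norm of the linear functional $(v_k)\mapsto c_1n^\gamma\int g\sum_kv_k(n\cdot-k)$ on $\mathcal V^n$. By Lemma 2.2(a) and (2.2), it is at most $\operatorname{Var}W(g)$. We can therefore realize $W$ as $G+W'$, where $W'$ is a continuous Gaussian process independent of $(\zeta_k)$.

On the $k$-th interval we now have
$$dX^D_t=\theta_0X^D_t\,dt+\epsilon c_1n^\gamma O_k(nt-k)\,dt+\epsilon\,dW'_t,$$
where $O_k=\zeta_k+b_k\eta_k$ and $b_k=az_k/c_1$. Thus $X^D$ is a function of $(W',O_0,\dots,O_{n-1})$, and $b_k$ is a function of $(W',O_0,\dots,O_{k-1})$. These functions are the same under both priors, and $|b_k|\le aD/c_1$.

*Step 3: comparing one block.* Given $(W',O_0,\dots,O_{k-1})$, and with $b=b_k$, the density of $O_k$ relative to the standard Gaussian measure $\nu$ on $\mathcal V$ is
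$$p_\iota(z)=E^\iota\exp\big(b\langle\eta_k,z\rangle-\tfrac12b^2[\eta_k]^2\big),\qquad \iota=0,1.$$
Let $\beta=\sup_{\eta\in\mathcal B}[\eta]$, and take $n$ so large that $|b|\beta\le1$. Jensen's inequality gives $\|1/p_0\|_{L^2(\nu)}\le e^{3/2}$. The chaos expansion of the exponential, together with hypercontractivity, gives
$$\|p_1-p_0\|_{L^4(\nu)}\le\sum_{q\ge r}\frac{(\sqrt3|b|)^q}{\sqrt{q!}}\big\|E^1\eta_k^{\otimes q}-E^0\eta_k^{\otimes q}\big\|\le C_r|b|^r\big(\Delta+\beta^{r+1}|b|\big).$$
The conditional Kullback–Leibler divergence is consequently at most
$$\int\frac{(p_1-p_0)^2}{p_0}\,d\nu\le C(aD)^{2r}(\Delta+o(1))^2.$$
Sum over $k$ by the chain rule, and apply Pinsker's inequality. ∎

## 4 Main Results

For a continuous function $f$ on $[0,1]\times[-L,L]$ and a class $\Theta$ of multipliers, put
$$F(\theta)=\int_0^1f(t,\theta(t))\,dt,\qquad \mathcal R_\epsilon(f,\Theta)=\inf_{\hat F}\sup_{\theta\in\Theta}\big(E_\theta|\hat F-F(\theta)|^2\big)^{1/2}.$$
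The infimum is over all measurable functions of the observed path.

Suppose first that
$$f(t,u)=\sum_{m=0}^Ma_m(t)u^m \tag{4.1}$$
with continuous coefficients. Define the Hermite polynomials by $e^{\lambda y-\lambda^2v/2}=\sum_m\mathrm{He}_m(y;v)\lambda^m/m!$, and let $v_n(t)=\operatorname{Var}P_n\dot W(t)$, which is known. Put
$$\hat F_n=\sum_{m=0}^M\int_0^1a_m(t)\,U_t^m\,\mathrm{He}_m\big(P_n\dot X(t);\epsilon^2v_n(t)\big)\,dt. \tag{4.2}$$
Here $P_n\dot X$ is a histogram estimator of $\theta X$ with bandwidth $2^{-n}$. We let this bandwidth tend to zero *with $\epsilon$ fixed*. Define $\hat F=\lim_n\hat F_n$ when a finite limit exists, and $\hat F=0$ otherwise.

**Theorem 4.1:** *Let $f$ be of the form (4.1). For every $\theta\in\Theta_0(L)$, the sequence $\hat F_n$ converges almost surely. With $g_\theta(t)=\partial_uf(t,\theta(t))/x_t$,*
$$\sup_{\theta\in\Theta_0(L)}\big\|\hat F-F(\theta)-\epsilon W(g_\theta)\big\|_2\le C\epsilon^2.$$
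*In particular, the root mean square error of $\hat F$ is at most $C\epsilon$. As $\epsilon\to0$, the law of $\epsilon^{-1}(\hat F-F(\theta))$ tends to the centered normal law with variance*
$$\int_0^1\!\!\int_0^1g_\theta(s)g_\theta(t)\frac{\partial^2R_{H,K}(s,t)}{\partial s\,\partial t}\,ds\,dt.$$

For a continuous function $g$ on $[-L,L]$, let $e_m(g)$ be its uniform distance from the polynomials of degree at most $m$. Put
$$\mathcal E_M(f)=\int_0^1e_M(f(t,\cdot))\,dt.$$

**Theorem 4.2:** *For every continuous $f$ there is a constant $C$ such that, for all $0<\epsilon\le1$,*
$$\mathcal E_M(f)\le\mathcal R_\epsilon(f,\Theta_0(L))\le\mathcal E_M(f)+C\epsilon.$$
*The lower bound holds even for the mean absolute error, and even if the supremum is restricted to the infinitely differentiable members of $\Theta_0(L)$.*

**Corollary 4.3:** *The functional $F$ has a uniformly consistent estimator on $\Theta_0(L)$ if and only if every $f(t,\cdot)$ is a polynomial of degree strictly less than $1/(2-2HK)$.*

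For example, Chebyshev's theorem shows that the limiting risk for $\int\theta^{M+1}$ is $2^{-M}L^{M+1}$. The limiting risk for $\int|\theta|$ is $L/2$ when $\frac12<HK\le\frac34$ and $L/8$ when $\frac34<HK\le\frac78$. It is positive for every $HK<1$. Hence $\theta$ itself has no uniformly consistent estimator on $\Theta_0(L)$, even in the norm of $L^1[0,1]$.

## 5 Proofs of Theorems

**Proof of Theorem 4.1:** Put $\theta_n=P_n\theta$ and $\Xi_{r,n}=\mathrm{He}_r(P_n\dot W;v_n)$. By multilinearity of Wick products, $\Xi_{r,n}=\sum_{\mathbf j\in\{0,\dots,n\}^r}\xi_{\mathbf j}$ for $r\ge1$. The generating function gives
$$\mathrm{He}_m(P_n\dot X;\epsilon^2v_n)=\sum_{r=0}^m\binom mr\epsilon^r\big(P_n(\theta X)\big)^{m-r}\,\Xi_{r,n}.$$

Choose $\alpha\in(\frac12,h)$ with $M(1-\alpha)<\frac12$. Almost surely $W$ and $X$ are Hölder continuous of order $\alpha$. Therefore, uniformly in $t$,
$$P_n(\theta X)-\theta_nX=O(2^{-n\alpha}),\qquad \Xi_{r,n}=O(2^{nr(1-\alpha)}).$$
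Since $r(1-\alpha)<\alpha$ for $r\le M$, it follows that, almost surely,
$$\hat F_n=\sum_{m=0}^M\sum_{r=0}^m\binom mr\epsilon^rA_n^{m,r}+o(1),\qquad A_n^{m,r}=\int_0^1a_m\theta_n^{m-r}\,U^mX^{m-r}\,\Xi_{r,n}\,dt. \tag{5.1}$$

*The terms with $r=0$.* These converge to $\int a_m\theta^m(UX)^m\,dt$. The function $y\ell'(y)$ is bounded and has a bounded second derivative. At $x_t$ it has value $1$ and derivative $0$. Hence $|(U_tX_t)^m-1|\le C\epsilon^2Z_t^2$, and the limits add up to $F(\theta)+O(\epsilon^2)$ in $L^2(P)$.

*Convergence of the terms with $r\ge1$.* Let $c=\frac12-M\gamma>0$. For $1\le r\le M$,
$$\sum_{\mathbf j\in\mathbb N_0^r:\ \max\mathbf j=k}\sigma(\mathbf j)\le2^{-k/2}\Big(\sum_{j\le k}2^{\gamma j}\Big)^r\le C2^{-ck}. \tag{5.2}$$
Apply Lemma 3.1(a) with $w=U^mX^{m-r}$, using (3.2). We get $\|A_n^{m,r}\|_4\le C$ and, for $n<n'$,
$$\|A_{n'}^{m,r}-A_n^{m,r}\|_4\le C\big(\|\theta_{n'}-\theta_n\|_{L^2}+2^{-cn}\big)\le C(\tau_{n'}-\tau_n)^{1/2},$$
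where $\tau_n=\|\theta_n\|_{L^2}^2-2^{-2cn}$. The last step uses the orthogonality of $\theta_n$ and $\theta_{n'}-\theta_n$.

The sequence $\tau_n$ is strictly increasing and bounded. Assign the value $A_n^{m,r}$ to the point $\tau_n$ and interpolate linearly. The resulting process satisfies $E|A(\tau)-A(\tau')|^4\le C|\tau-\tau'|^2$ on a bounded interval. By Kolmogorov's criterion it is almost surely uniformly continuous. Thus $A_n^{m,r}$ converges almost surely and in $L^4(P)$. This proves the convergence of $\hat F_n$. It also shows that the terms with $r\ge2$ in (5.1) contribute $O(\epsilon^2)$ in $L^2(P)$.

*The terms with $r=1$.* By (3.2), $\mathcal N_4(U^mX^{m-1}-1/x)\le C\epsilon$. Lemma 3.1(a) and (5.2) show that $A_n^{m,1}$ is within $C\epsilon$, in $L^2(P)$, of
$$\int_0^1\frac{a_m\theta_n^{m-1}}x\,P_n\dot W\,dt=W\Big(P_n\frac{a_m\theta_n^{m-1}}x\Big).$$
The right side converges in $L^2(P)$ to $W(a_m\theta^{m-1}/x)$. Multiplying by $m\epsilon$ and summing over $m$ gives $\epsilon W(g_\theta)+O(\epsilon^2)$. ∎

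**Proof of Theorem 4.2:** The best approximating polynomial of degree at most $M$ is unique and depends continuously on the function approximated. Apply Theorem 4.1 to the best approximation of $f(t,\cdot)$. The corresponding functional differs from $F$ by at most $\mathcal E_M(f)$, which proves the upper bound.

For the lower bound we use the following duality, as in Lepski et al. (1999). For every $m\ge0$ and every continuous $g$ on $[-L,L]$, there are probability measures $\nu^0,\nu^1$ on $[-L,L]$ with equal moments up to order $m$ such that
$$\int g\,d\nu^1-\int g\,d\nu^0=2e_m(g). \tag{5.3}$$
Indeed, the Hahn–Banach theorem provides a signed measure of total variation one that annihilates the polynomials of degree at most $m$ and gives $g$ the integral $e_m(g)$. Take twice its positive and negative parts.

Fix $\epsilon$ and $\delta\in(0,1)$. Put $r=M+1$, so that $r\ge2$ and $2r\gamma\ge1$. Choose $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$ and $\phi=1$ on a set of measure at least $1-\delta$.

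*Step 1: a small tensor.* When $2r\gamma=1$, oscillations on a single scale are not enough. We mix several scales, as is done for adaptive testing in Spokoiny (1996), but we choose the scale independently in each block. For integers $q\ge1$, put
$$\phi_{q,i}(u)=\phi(qu-i)\quad(0\le i<q),\qquad T_q=\sum_{i<q}\phi_{q,i}^{\otimes r}.$$
By (2.2), the linear map sending the $i$-th unit vector of $\mathbb R^q$ to $\phi_{q,i}$ has squared norm at most $2q^{-2\gamma}[\phi]^2$. Taking its $r$-th tensor power gives
$$\|T_q\|^2\le2^rq^{1-2r\gamma}[\phi]^{2r}\le2^r[\phi]^{2r}.$$
For a fixed $\psi\in C_c^\infty(0,1)$, the Fourier form of (2.1) gives
$$|\langle\psi,\phi_{q',i}\rangle|\le C_\psi\|\phi_{q',i}\|_{L^1}\le C_\psi/q'.$$
So, for fixed $q$, we have $\langle T_q,T_{q'}\rangle=O((q')^{1-r})\to0$ as $q'\to\infty$. Given $N$, we can therefore choose $q_1<\dots<q_N$ with $|\langle T_{q_l},T_{q_{l'}}\rangle|\le1/N$ for $l\ne l'$. Then $\bar T=N^{-1}\sum_lT_{q_l}$ satisfies
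$$\|\bar T\|^2\le\frac{2^r[\phi]^{2r}+1}N. \tag{5.4}$$

*Step 2: the priors.* Let $\nu_k^0,\nu_k^1$ be given by (5.3) for $g=f(k/n,\cdot)$ and $m=M$. In (3.3) take $\theta_0=0$ and $A=1$. Under the prior $\iota$, generate the $\eta_k$ independently as follows. Choose $q$ uniformly from $\{q_1,\dots,q_N\}$, draw $u_0,\dots,u_{q-1}$ independently from $\nu_k^\iota$, and set
$$\eta_k=\sum_{i<q}u_i\phi_{q,i}.$$
The resulting multipliers are smooth and bounded by $L$. The $\eta_k$ lie in a bounded subset of a finite-dimensional space, and neither the subset nor the space depends on $n$.

A mixed moment of the $u_i$ of total degree at most $r$ is the same under both priors, unless it is the $r$-th moment of a single $u_i$. Hence the moment tensors of $\eta_k$ of order less than $r$ agree, and those of order $r$ differ by
$$\Big(\int u^r\,d(\nu_k^1-\nu_k^0)\Big)\bar T.$$
Also $\sqrt n\,a^r=n^{1/2-r\gamma}\epsilon^{-r}\le\epsilon^{-r}$. Lemma 3.2 thus applies with $\Lambda=\epsilon^{-r}$ and $\Delta=2L^r\|\bar T\|$. Its constant $C_1$ does not depend on $N$. Choose first $D$ large, and then $N$ large, using (5.4). We obtain $d_{TV}(\mathbf P^0,\mathbf P^1)\le\delta$ for all large $n$.

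*Step 3: the risk.* Uniform continuity of $f$ and the choice of $\phi$ give
$$\Big|E^\iota F(\theta)-\frac1n\sum_{k<n}\int f(k/n,u)\,d\nu_k^\iota(u)\Big|\le2\delta\|f\|_\infty+o(1).$$
By (5.3) and the continuity of $t\mapsto e_M(f(t,\cdot))$,
$$E^1F(\theta)-E^0F(\theta)\ge2\mathcal E_M(f)-4\delta\|f\|_\infty-o(1).$$
Let $F^*$ be any estimator. We may truncate it so that $|F^*|\le\|f\|_\infty$. Its means under $\mathbf P^0$ and $\mathbf P^1$ then differ by at most $2\delta\|f\|_\infty$. Hence
$$E^1F(\theta)-E^0F(\theta)\le2\sup_\theta E_\theta|F^*-F(\theta)|+2\delta\|f\|_\infty,$$
where the supremum is over the smooth members of $\Theta_0(L)$. Let $n\to\infty$ and then $\delta\to0$. ∎

Corollary 4.3 follows, because the continuous nonnegative function $e_M(f(t,\cdot))$ has integral zero only if it vanishes identically.

## 6 Alternate Estimator for Hölder Multipliers

We now determine how much smoothness makes the remaining functionals estimable at the rate $\epsilon$, and what the rate is otherwise. For $0<\rho\le1$, let $\Theta_\rho(L)$ consist of those $\theta\in\Theta_0(L)$ for which $|\theta(s)-\theta(t)|\le L|s-t|^\rho$.

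Let $f=f(u)$ be infinitely differentiable on $\mathbb R$ and not constant on $[-L,L]$. Let $d$ be its degree on that interval, with $d=\infty$ if it is not a polynomial there. For $r>M$ put
$$\omega_r=\gamma-\frac1{2r}\ge0,\qquad \kappa_r=\frac{r\rho}{\rho+\omega_r},$$
and let
$$\kappa=\min\big(\{1\}\cup\{\kappa_r:M<r\le d\}\big).$$
The minimum exists because $\kappa_r\to\infty$. We shall show that the minimax risk is of order $\epsilon^\kappa$.

**Estimation of powers.** For $\mathbf j\in\mathbb N_0^m$, let $y_{\mathbf j}(t)$ be the coefficient of $\lambda_1\cdots\lambda_m$ in
$$\exp\Big(\sum_i\lambda_iy_{j_i}(t)-\frac{\epsilon^2}2\operatorname{Var}\sum_i\lambda_i\xi_{j_i}(t)\Big).$$
It can be computed from the data. Writing $\mathbf j_I$ for the subtuple indexed by $I$, we have
$$y_{\mathbf j}=\sum_{I\subset\{1,\dots,m\}}\epsilon^{|I|}\,\xi_{\mathbf j_I}\prod_{i\notin I}\big(Q_{j_i}(\theta x)+\epsilon Q_{j_i}(\theta Z)\big), \tag{6.1}$$
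where the empty Wick product equals $1$.

For a tuple $\mathbf j$ of length $r$, put
$$b(\mathbf j)=2^{-\rho|\mathbf j|},\qquad s(\mathbf j)=\epsilon^r\sigma(\mathbf j).$$
These measure the bias from omitting the tuple and the noise from keeping it. Let $\mathcal J_m$ be the finite set of those $\mathbf j\in\mathbb N_0^m$ for which

(i) $2^{-\rho j_i}\ge\epsilon$ for every $i$;

(ii) $s(\mathbf j_I)\le b(\mathbf j_I)$ for every nonempty $I$.

Define $V_0=1$ and $V_m=\sum_{\mathbf j\in\mathcal J_m}y_{\mathbf j}$.

We first show that, for each fixed $r\le d$,
$$\Sigma_r:=\sum_{\mathbf j\in\mathbb N_0^r}\min\big(b(\mathbf j),s(\mathbf j)\big)\le C\epsilon^\kappa. \tag{6.2}$$
For $r\le M$ this follows from (5.2). Let $r>M$, and put $S=|\mathbf j|$ and $D=r\max\mathbf j-S\ge0$. At most $(D+1)^r$ tuples have given values of $S$ and $D$. For these tuples,
$$s(\mathbf j)=e_D2^{\omega_rS},\qquad\text{where } e_D=\epsilon^r2^{-D/(2r)}.$$
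For any $\omega>0$, splitting the sum where its two terms cross gives
$$\sum_{S\ge0}\min\big(2^{-\rho S},e_D2^{\omega S}\big)\le Ce_D^{\rho/(\rho+\omega)}.$$
If $\omega_r>0$, take $\omega=\omega_r$ and sum over $D$ to get $\Sigma_r\le C\epsilon^{\kappa_r}$. If $\omega_r=0$, take $\omega=\rho$ to get $\Sigma_r\le C\epsilon^{r/2}\le C\epsilon$. This proves (6.2).

Next we show that, for each fixed $m\le d$, every bounded nonrandom $g$ and every continuous process $w$,
$$\Big\|\int_0^1g\,w\,\big(V_m-(\theta x)^m\big)\,dt\Big\|_2\le C\epsilon^\kappa\|g\|_\infty\,\mathcal N_8(w), \tag{6.3}$$
uniformly on $\Theta_\rho(L)$. On this class,
$$|Q_j(\theta x)|\le C2^{-\rho j},\qquad \sup_t\|Q_j(\theta Z)(t)\|_p\le C2^{-j\min(\rho,h)}.$$

Consider first the terms with $I=\emptyset$ in (6.1), summed over $\mathcal J_m$. Those containing a factor $\epsilon Q_j(\theta Z)$ add up to $O(\epsilon)$ in $L^4(P)$, uniformly in $t$. The sum of the others differs from $(\theta x)^m=\sum_{\mathbf j}\prod_iQ_{j_i}(\theta x)$ by at most $C\sum_{\mathbf j\notin\mathcal J_m}b(\mathbf j)$. The tuples violating (i) contribute $O(\epsilon)$ to this sum. If a tuple violates (ii) for a given set $I$, then $b(\mathbf j_I)=\min(b(\mathbf j_I),s(\mathbf j_I))$. Such tuples therefore contribute at most $C\Sigma_{|I|}$.

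Now consider a term of (6.1) with $I\ne\emptyset$ and $\mathbf j\in\mathcal J_m$. Expand the product over $i\notin I$, and use (i) to bound each factor $\epsilon$ in that product by $2^{-\rho j_i}$. By Lemma 3.1(b), the contribution of the term to the left side of (6.3) is at most
$$C\|g\|_\infty\,\mathcal N_8(w)\,s(\mathbf j_I)\prod_{i\notin I}2^{-\rho j_i}.$$
By (ii), the sum of these bounds over $\mathcal J_m$ is at most $C\|g\|_\infty\mathcal N_8(w)\Sigma_{|I|}$. Together with (6.2), this proves (6.3).

**The estimator and its risk.** If $f(u)=\sum_{m\le d}a_mu^m$ on $[-L,L]$, define
$$\tilde F=\sum_{m\le d}a_m\int_0^1U^mV_m\,dt.$$
Since $|U^m(\theta x)^m-\theta^m|\le C\epsilon|Z|$, the bound (6.3) gives $\|\tilde F-F(\theta)\|_2\le C\epsilon^\kappa$.

If $d=\infty$, modify $f$ outside $[-L,L]$ so that it has compact support. Fix an integer $N\ge2/\rho$. Write the Taylor polynomial of order $N$ of $f$ at the point $v$ as $\sum_{m\le N}a_m(v)u^m$, so that $a_m\in C_c^\infty(\mathbb R)$. With $\varphi=\sqrt\epsilon$, put
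$$\bar\theta_t=\frac{\ell(X_{t+\varphi})-\ell(X_t)}\varphi,\qquad \vartheta(t)=\frac1\varphi\int_t^{t+\varphi}\theta,\qquad 0\le t\le1-\varphi,$$
and keep both constant on $[1-\varphi,1]$. Define
$$\tilde F=\sum_{m\le N}\int_0^1a_m(\bar\theta_t)\,U_t^m\,V_m(t)\,dt.$$

By (3.2), $\mathcal N_p(\bar\theta-\vartheta)\le C\epsilon/\varphi$. Also $\mathcal N_p(\vartheta)\le C/\varphi$. The identity
$$a_m(\bar\theta)-a_m(\vartheta)=(\bar\theta-\vartheta)\int_0^1a_m'\big(\vartheta+\lambda(\bar\theta-\vartheta)\big)\,d\lambda$$
therefore gives $\mathcal N_p(a_m(\bar\theta)-a_m(\vartheta))\le C\epsilon/\varphi^2=C$.

Apply (6.3) once with $g=a_m(\vartheta)$ and $w=U^m$, and once with $g=1$ and $w=(a_m(\bar\theta)-a_m(\vartheta))U^m$. We obtain
$$\Big\|\tilde F-\int_0^1\sum_{m\le N}a_m(\bar\theta)\,\theta^m\,dt\Big\|_2\le C\epsilon^\kappa.$$
Since $\|\bar\theta_t-\theta(t)\|_p\le C\varphi^\rho$, the Taylor remainder has $L^2(P)$ norm at most $C\varphi^{\rho(N+1)}\le C\epsilon$. Hence again $\|\tilde F-F(\theta)\|_2\le C\epsilon^\kappa$.

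**The lower bound.** Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$.

Suppose first that $\kappa=1$. Choose $\theta_0\in(-L,L)$ with $f'(\theta_0)\ne0$. For small $c>0$, the multiplier $\theta_0+c\epsilon\phi$ belongs to $\Theta_\rho(L)$. The corresponding process $X$ solves the equation with multiplier $\theta_0$ and noise $W+c\int_0^\cdot\phi X$. By (2.3) and Lemma 2.2(b), the laws of the observation under the two multipliers are at distance at most $Cc$, which is at most $\frac12$ for small $c$. The two values of $F$ differ by an amount of order $\epsilon$. The risk is thus at least a constant multiple of $\epsilon$.

Suppose now that $\kappa=\kappa_r<1$ for some $r$ with $M<r\le d$. Then
$$(r-1)\rho<\omega_r<\tfrac12. \tag{6.4}$$
Choose $\theta_0\in(-L,L)$ with $f^{(r)}(\theta_0)\ne0$. By (5.3), there are probability measures $\nu^0,\nu^1$ on $[-1,1]$ whose moments agree below order $r$ and differ at order $r$. In (3.3) take
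$$n=\big\lceil\epsilon^{-1/(\rho+\omega_r)}\big\rceil,\qquad A=cn^{-\rho},\qquad \eta_k=u_k\phi,$$
where the $u_k$ are independent with law $\nu^\iota$. For small $c$ these multipliers lie in $\Theta_\rho(L)$. Moreover,
$$\sqrt n\,a^r=\big(cn^{-\rho-\omega_r}/\epsilon\big)^r\le c^r.$$
By Lemma 3.2 we can fix $c$ so that $d_{TV}(\mathbf P^0,\mathbf P^1)\le\frac12$ for all small $\epsilon$.

Taylor's formula gives
$$E^1F-E^0F=\frac{f^{(r)}(\theta_0)}{r!}A^r\int_0^1\phi^r\,dt\int u^r\,d(\nu^1-\nu^0)+O(A^{r+1}).$$
So the distance $\mu$ between the two prior means is of order $A^r\asymp\epsilon^{\kappa_r}$. Under either prior, $F$ is a sum of $n$ independent terms and has standard deviation $O(An^{-1/2})$. By (6.4), this is $o(\mu)$.

Given an estimator $F^*$, select the prior whose mean is nearer to $F^*$. The two error probabilities of this test add up to at least $\frac12$. By Chebyshev's inequality, under one of the priors $|F^*-F|\ge\mu/4$ with probability at least $\frac14-o(1)$. The risk is thus at least a constant multiple of $\epsilon^{\kappa_r}$.

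We have proved the following result. Its last assertion holds because $\kappa_r\ge1$ is equivalent to $(r-1)\rho\ge\omega_r$.

**Theorem 6.1:** *Let $0<\rho\le1$, and let $f$ be smooth and nonconstant on $[-L,L]$, of degree $d\le\infty$ there. As $\epsilon\to0$,*
$$\mathcal R_\epsilon(f,\Theta_\rho(L))\asymp\epsilon^\kappa,\qquad \kappa=\min\Big(\{1\}\cup\Big\{\frac{r\rho}{\rho+1-HK-\frac1{2r}}:\ M<r\le d\Big\}\Big),$$
*and the estimator $\tilde F$ attains this rate. In particular, the rate $\epsilon$ is attainable for every smooth $f$ if and only if*
$$\rho\ge\max_{r\ge2}\frac{2r(1-HK)-1}{2r(r-1)}.$$

The threshold tends to the classical value $\frac14$ as $HK\downarrow\frac12$. At $HK=\frac34$ it equals $\frac1{24}$, and the maximum is attained at $r=3$ and $r=4$.
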